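\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\JA}{J^{\mathrm{A}}}
\newcommand{\JN}{J^{\overline{\mathrm{A}}}}
\newcommand{\op}{\mathrm{open}}
\newcommand{\cl}{\mathrm{close}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Exact Task Offloading with Firm Deadlines:\\ PSPACE-Completeness for Polynomial Horizons and EXP-Completeness with Batches and Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station holds tasks with firm deadlines, processes them locally, and can pay to offload them whenever a mobile agent happens to visit. Doan et al.\ reduced the Dynamic Programming (DP) equation of this system to a finite state space, whose size is still exponential in the largest deadline $N$. We ask whether any exact method can remove this curse of dimensionality. For their model, with the horizon written in unary, we prove that deciding whether to offload is PSPACE-complete. Hardness holds with an always available local server, for every fixed visit probability strictly between 0 and 1 and every fixed penalty above the offloading cost. The arrival distribution and the initial state are part of the input. We then let tasks arrive and be processed in batches. Under an explicit inequality on the parameters, which holds whenever the local server is always available, we construct one system for each $N$ such that the decision for horizon $4^N$ is EXP-complete. For these systems, DP takes time $2^{O(N)}$ and every deterministic algorithm needs time $2^{\Omega(N)}$ for infinitely many $N$. This bound relies on no unproved assumption. Both results concern exact optimality.
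\end{abstract}

\section{Introduction}

An edge server that cannot finish all its tasks on time may hand some of them to a remote server. If the link to that server is intermittent, the timing matters. A task offloaded early might have been processed locally for free, while a task kept too long may expire before the link returns. The right decision depends on the deadlines of all waiting tasks. This paper determines how hard it is to compute.

\subsection{Motivation and Related Works}

Doan, Araujo, Kranakis, Lambadaris and Viniotis \cite{doan22} introduced a basic model of this problem, and developed it further with Shin in \cite{doan25}. Their aim was to overcome the curse of dimensionality. They showed that the DP equation needs to be evaluated on finitely many states only, and that the cost is convex in the number of offloaded tasks. The optimal policy therefore removes the most imminent task repeatedly, until it reaches a \emph{non-offloading} state. What remains is to recognize these states. The number of their \emph{reduced} states is the Catalan number $\binom{2N}{N}/(N+1)$, so tabulating the policy takes exponential time. It is natural to hope that more structure would give an efficient test.

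A large state space does not by itself exclude such a test. Explicitly listed Markov decision processes are solvable in polynomial time under the standard criteria \cite{pt87}, although a horizon written in binary makes them EXP-complete \cite{balaji}. Games against nature capture PSPACE \cite{nature}, and succinctly described probabilistic planning is EXP-complete \cite{littman}. The closest precedent in queueing is due to Papadimitriou and Tsitsiklis \cite{pt99}, who proved that the control of closed multiclass networks is EXP-complete and that restless bandits are PSPACE-hard. Among convex problems, two-stage stochastic programming \cite{dyer,hkw} and inventory control with time-varying demand distributions \cite{halman} are \#P-hard. The PSPACE-hardness result of \cite{dyer} for many stages uses distributions that depend on earlier decisions.

These constructions do not fit the offloading model. It has one queue, and its tasks differ only in their deadlines. Its random inputs are identically distributed over time and are unaffected by the controller, which chooses a single number at each visit. We know of no published complexity lower bound for it.

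\subsection{Main Contributions}

Let $p_u\in(0,1)$ be the visit probability, $\mu$ the availability of the local server, $C_o>0$ the offloading cost and $C_p>C_o$ the expiration penalty.
\begin{itemize}
\item For the model of \cite{doan22} with a unary horizon, recognizing offloading states is PSPACE-complete (Theorem~\ref{th:pspace}). It is already hard for reduced states, $\mu=1$, and any fixed rational $p_u,C_o,C_p$.
\item With batch arrivals and batch processing, the problem is EXP-complete for long horizons, for any fixed rational parameters with $\mu C_o>(1-\mu)(1-p_u)(C_p-C_o)$ (Theorem~\ref{th:exp}). On the systems we construct, the exponential running time of DP is unconditionally optimal up to the constant in the exponent.
\end{itemize}
Both proofs turn the structure found in \cite{doan22} into a source of hardness. Convexity gives a closed recursion for the cost difference between adjacent states. In this recursion, arrivals form weighted sums and visits apply a piecewise linear function. We arrange the deadlines so that these two operations carry out a prescribed computation.

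Sections~\ref{sec:model} and~\ref{sec:dp} give the model and the DP equation. Section~\ref{sec:prop} derives the recursion, Section~\ref{sec:main} states the main results, and Section~\ref{sec:con} concludes. Appendices A, B and C contain the proofs of the theorems, lemmas and propositions.

\section{System Model}\label{sec:model}

A base station (BS) operates in slots $t=0,\dots,T-1$. Its state is $\s=(n_1,\dots,n_N)$, where $n_i$ counts the buffered tasks with deadline $i$. We write $|\s|=\sum_i n_i$. An integer $m\ge1$ is the \emph{batch size}. Each slot consists of four events, in this order.
\begin{enumerate}
\item \textbf{Visit and offloading.} With probability $p_u$, an autonomous mobile agent (AMA) visits. The BS then chooses $L\in\{0,\dots,|\s|\}$ and offloads its $L$ most imminent tasks, at cost $C_o$ each.
\item \textbf{Deadline shifting.} Tasks with deadline 1 expire, at cost $C_p$ each. All other deadlines decrease by one.
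\item \textbf{Arrival.} A possibly empty batch of at most $m$ tasks arrives, with deadlines in $\{1,\dots,N\}$. It is drawn from a finite list, with the same distribution in every slot.
\item \textbf{Local processing.} With probability $\mu$, the local server is available. It then processes the $m$ most imminent tasks, or all tasks if there are fewer.
\end{enumerate}
All random events are independent. \emph{The case $m=1$ is the model of \cite{doan22}.} We put
\[
q=1-p_u,\qquad D=C_p-C_o>0,\qquad x^+=\max(x,0).
\]
A task is \emph{due} in the slot in which it would expire. An initial task with deadline $i$ is due in slot $i-1$, and a task arriving in slot $t$ with deadline $i$ is due in slot $t+i$. Extending the definition of \cite{doan22}, we call $\s$ \emph{reduced} if $n_1+\dots+n_i\le m(i-1)$ for all $i$.

\section{Dynamic Programming Formulation}\label{sec:dp}

Let $\s^{-L}$ be $\s$ without its $L$ most imminent tasks. Let $\s'$ be the random state that follows $\s$ when nothing is offloaded. The minimum expected total cost over $T$ slots satisfies $J_0=0$ and
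\begin{align}
\JN_T(\s)&=C_pn_1+\E J_{T-1}(\s'),\label{dp1}\\
\JA_T(\s)&=\min_{0\le L\le|\s|}\bigl\{LC_o+\JN_T(\s^{-L})\bigr\},\label{dp2}\\
J_T(\s)&=p_u\JA_T(\s)+q\JN_T(\s).\label{dp3}
\end{align}
The time-average cost $J_T/T$ leads to the same decisions.

\begin{definition}
A state $\s$ is an \emph{offloading state} for horizon $T$ if $L=0$ does not attain the minimum in \eqref{dp2}. \textsc{Offload} is the problem of deciding this, given the system, $\s$ and $T$.
\end{definition}

The state and the batches are given as vectors of length $N$. Probabilities and costs are rational. All numbers are written in binary, except that $T$ is written in unary where this is stated. In our hard instances, $L=0$ is either the only minimizer or not a minimizer, so tie-breaking plays no role.

\section{Properties of the Cost Function}\label{sec:prop}

\subsection{Convexity}

For $m=1$, the next lemma is a case of the convexity property of \cite{doan22}. We give a proof that covers batches. It uses the midpoint rounding of discrete convex analysis \cite{murota}, a theory that has also been applied to perishable inventory \cite{cpp}.

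\begin{lemma}\label{lem:convex}
If $n_1=0$, then $F(L)=LC_o+\JN_T(\s^{-L})$ is convex on $\{0,\dots,|\s|\}$.
\end{lemma}
\textit{Proof}: Appendix~\ref{pf:convex}.

\subsection{A Recursion for Adjacent States}

Write $\s^-=\s^{-1}$, with the convention $\mathbf 0^-=\mathbf 0$. The advantage of keeping the most imminent task is measured by
\[
g_T(\s)=C_o+\JN_T(\s^-)-\JN_T(\s),\qquad
h_T(\s)=C_o+J_T(\s^-)-J_T(\s).
\]
In particular $h_0(\s)=h_T(\mathbf 0)=C_o$. Define
\[
\varphi(x)=\max(x,qx)=p_ux^++qx.
\]

\begin{lemma}\label{lem:rec}
Let $T\ge1$.
\begin{enumerate}
\item $h_T(\s)=\varphi(g_T(\s))$. If $g_T(\s)<0$, then $\s$ is an offloading state. If $g_T(\s)>0$, then $L=0$ is the only optimal decision.
\item If $n_1\ge1$, then $h_T(\s)=-qD$.
\item If $n_1=0$, and either $\mu=1$ or $n_2\ge1$, then $g_T(\s)=\E h_{T-1}(\s')$.
\end{enumerate}
\end{lemma}
\textit{Proof}: Appendix~\ref{pf:rec}.

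We say that a \emph{failure} occurs in a slot that starts with $n_1\ge1$. For $\mu=1$, Lemma~\ref{lem:rec} identifies $h_T$ as the value of a stopping problem. An observer watches the buffer evolve without offloading and may quit, with payoff 0, at any visit. An observer who has not quit by the end of the first failure slot receives $-D$. One who reaches the horizon without a failure receives $C_o$.

\begin{example}
Let $m=\mu=1$, $T=2$ and $\s=(0,1)$, and let a task with deadline 1 arrive with probability $p_1$. Only this arrival causes a failure, so $g_2(\s)=(1-p_1)C_o-p_1qD$.
\end{example}

\subsection{The First Failure}

Let $W(e)$ count the initial and arriving tasks that are due in slots $0,\dots,e$. Put $Z_e=W(e)-me$.

\begin{lemma}\label{lem:fail}
Suppose that before slot $e$ nothing is offloaded, no failure occurs, and the server is always available. Then slot $e$ starts with $n_1=Z_e^+$.
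\end{lemma}
\textit{Proof}: Appendix~\ref{pf:fail}.

\section{Complexity of the Optimal Offloading Policy}\label{sec:main}

\subsection{One Task per Slot}

We first express a PSPACE-complete problem through sums and positive parts. A \emph{layered graph} has its vertices partitioned into cliques $V_1,\dots,V_n$ of size 8. For $v_i\in V_i$, let $H_n(v_1,\dots,v_n)$ be 1 if these vertices are independent, and 0 otherwise. For $1\le i<n$, let
\begin{equation}\label{eq:H}
H_i(v_1,\dots,v_i)=\Bigl(\sum_{v\in V_{i+1}}H_{i+1}(v_1,\dots,v_i,v)-1\Bigr)^+ .
\end{equation}

\begin{proposition}\label{pr:game}
From a quantified Boolean formula one can construct in polynomial time a layered graph for which $\sum_{v\in V_1}H_1(v)$ is 2 if the formula is true and 0 if it is false.
\end{proposition}
\textit{Proof}: Appendix~\ref{pf:game}.

The arrival distribution is the same in every slot, so the graph must be encoded in a set of deadline differences. Write the vertices of $V_i$ as $v=(i,j)$ with $0\le j\le7$, and number the edges $f=1,\dots,n_E$. Define
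\begin{gather*}
y_v=200(i-1)+2j,\qquad y_*=200n,\qquad d_v=(-1)^j\,2y_*\bigl(4i+\lfloor j/2\rfloor\bigr),\\
M=y_*+\max_v|d_v|,\qquad B=10(4n_E+1)M,\qquad Y=9B.
\end{gather*}
The $d_v$ are distinct multiples of $2y_*$, and they sum to zero on each $V_i$. For $z\in\{0,1\}$ and edges $f\ni v$, the following integers are called \emph{lengths}:
\begin{align*}
\op(v,z)&=5B+d_v+z, & \cl(v,z)&=4B-y_v-d_v-z,\\
\inn(v,f)&=2B+4Mf-y_v-d_v-1, & \out(f)&=2B-4Mf.
\end{align*}
Each is within $B/10$ of its first term and exceeds $y_*$. A \emph{path of $v$} is an increasing sequence of integers from $y_v$ to $Y$ whose steps are lengths.

\begin{proposition}\label{pr:paths}
The lengths are distinct. The steps of a path of $v$ are, in some order, either $\op(v,z),\cl(v,z)$ for some $z$, or $\op(v,1),\inn(v,f),\out(f)$ for some $f\ni v$. Suppose that paths of $u\ne v$ both begin with their $\op$ step. They share a point other than $Y$ if and only if $f=uv$ is an edge and their second steps are $\inn(u,f)$ and $\inn(v,f)$.
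\end{proposition}
\textit{Proof}: Appendix~\ref{pf:paths}.

In the reduction, each vertex corresponds to one surplus task in the buffer. An arrival with an unusually late deadline postpones this surplus by one length. To leading order, failure is avoided when the postponements form disjoint paths. The risk of waiting for one more visit supplies the term $-1$ in \eqref{eq:H}.

\begin{theorem}\label{th:pspace}
With $T$ in unary, \textsc{Offload} is in PSPACE. For all fixed rationals $0<p_u<1$ and $0<C_o<C_p$, it is PSPACE-hard, even when $m=\mu=1$, $T=N$ and the initial state is reduced.
\end{theorem}
\textit{Proof}: Appendix~\ref{pf:pspace}.

Computing the minimum cost exactly is then PSPACE-hard too, because $J_T(\s)$ and $J_T(\s^-)$ determine the sign of $g_T(\s)$.

\subsection{Batches and Long Horizons}

Batches let the buffer simulate an exponentially long computation. A \emph{ring machine} has finitely many control states and a finite alphabet $\Gamma$. Each control state $c$ carries a gate, AND or OR. Either $c$ halts with a value in $\{0,1\}$, or it has two moves $(c_0,a_0)$ and $(c_1,a_1)$ for each letter $a$. A configuration $(c,aw)$, with $aw\in\Gamma^P$, then has the successors $(c_0,wa_0)$ and $(c_1,wa_1)$. Its value is the gate of $c$ applied to their values. The next statement is a normal form of the alternation theorem of \cite{cks}.

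\begin{proposition}\label{pr:ring}
Let $\mathcal L$ be a language decidable in time $2^{O(n)}$. There are a ring machine and a polynomial-time map from words of length $n$ to configurations with $P=\Theta(n)$, such that the value is 1 exactly for words in $\mathcal L$. The two successors of the initial configuration coincide, and all branches halt after the same number $d\le(P+2)2^{P+2}$ of moves.
\end{proposition}
\textit{Proof}: Appendix~\ref{pf:ring}.

Probabilities supply only nonnegative coefficients, but these suffice to build any gate. Consider the eight affine functions
\[
\mathcal F=\{\pm1,\ \pm b_0,\ \pm b_1,\ b_0+b_1-1,\ b_0-b_1\}.
\]

\begin{lemma}\label{lem:cone}
If $p_u\in(0,1)$ is rational, every function $\{0,1\}^2\to\mathbb Q$ is a nonnegative rational combination of the functions $\varphi\circ\ell$, $\ell\in\mathcal F$.
\end{lemma}
\textit{Proof}: Appendix~\ref{pf:cone}.

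In the reduction, every nonempty batch proposes a move of the machine. Short deadlines store the control state and long deadlines store the ring. A proposal that does not match the current configuration ends the recursion of Lemma~\ref{lem:rec} within two slots. We choose the probabilities so that all such endings cancel exactly.

\begin{theorem}\label{th:exp}
With $T$ in binary, \textsc{Offload} is in EXP. Fix rationals $0<p_u<1$, $0<\mu\le1$ and $0<C_o<C_p$ with
\begin{equation}\label{eq:cond}
\mu C_o>(1-\mu)(1-p_u)(C_p-C_o).
\end{equation}
There are constants $c,\bar n>0$ and systems $\mathcal S_N$, $N\ge7$, with these parameters and computable in time polynomial in $N$, such that the following hold.
\begin{enumerate}
\item The number of batch types and their probabilities do not depend on $N$. The batch size is $O(N)$, and it is a constant if $\mu=1$.
\item Given $N$ and a reduced state with entries at most $\bar n$, it is EXP-complete to decide whether this is an offloading state of $\mathcal S_N$ for $T=4^N$. The instances produced by the reduction have the same answer for all $T\ge4^N$.
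\item DP solves the problem in part 2 in time $2^{O(N)}$. Every deterministic Turing machine that solves it has worst-case running time above $2^{cN}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}
\textit{Proof}: Appendix~\ref{pf:exp}.

Condition \eqref{eq:cond} holds, for instance, for the values $p_u=\mu=0.7$, $C_o=1$, $C_p=3$ used in \cite{doan22}. Since only the state varies in part 2, the theorem also limits precomputation. If these optimal policies could be stored in Boolean circuits of size polynomial in $N$, then all of EXP would have polynomial-size circuits.

\section{Conclusion}\label{sec:con}

The optimal offloading policy has a threshold form, yet locating the threshold is PSPACE-complete for unary horizons. With batches and long horizons, under \eqref{eq:cond}, it provably requires exponential time. Further state space reductions can therefore give no polynomial exact algorithm in the batch model, and none in the original model unless $\mathrm P=\mathrm{PSPACE}$.

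These are worst-case statements about exact decisions. The cost differences in the two reductions are exponentially and doubly exponentially small, respectively, so they do not rule out efficient approximation. For $m=1$ and a binary horizon, our results place the problem between PSPACE and EXP, and its exact class remains open.

\section{Appendix A: Proofs of Theorems}

\subsection{Proof of Theorem~\ref{th:pspace}}\label{pf:pspace}

Let $Q$ be the product of the denominators in the input. All values in \eqref{dp1}--\eqref{dp3} have a common denominator $Q^{O(T)}$ and are at most $C_p(|\s|+mT)$. A depth-first evaluation therefore uses polynomial space when $T$ is unary.

Deciding quantified Boolean formulas is PSPACE-complete \cite{sm}. Given a formula, take the graph of Proposition~\ref{pr:game} and its lengths. We construct an instance and a number $\lambda_0>0$ with
\begin{equation}\label{eq:goal}
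\Bigl|\,g_T(\s)/\lambda_0-\Bigl(\sum_{v\in V_1}H_1(v)-1\Bigr)\Bigr|<\frac12 .
\end{equation}
By Lemma~\ref{lem:rec}, $\s$ is then an offloading state exactly when the formula is false. This suffices, as PSPACE is closed under complement.

The instance depends on an integer $k\ge2$. A positive quantity is \emph{moderate} if it lies between $k^{-R(n)}$ and $k^{R(n)}$, for a polynomial $R$ that depends only on $p_u,C_o,C_p$. In this proof, $o(x)$ denotes a quantity of absolute value at most $xq^k$ times a moderate quantity. All such bounds are uniform over slots and histories. A sum of a moderate number of $o(x)$ terms is thus $o(x)$. We take $k$ to be a sufficiently large polynomial in $n$, which makes every $o(1)$ term below as small as required.

\textbf{Step 1: The instance.} Put
\begin{gather*}
\Lambda=\sum_v(Y-y_v),\qquad \sigma=40B+1,\qquad \kappa=\sigma k,\qquad \eta=q^{200k},\\
t_*=\kappa y_*,\qquad K=\kappa Y+200k(\Lambda+1),\qquad N=T=K+\kappa Y.
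\end{gather*}
Then $q^{200\kappa}=\eta^\sigma$, $q^{K-\kappa Y}=\eta^{\Lambda+1}$ and $\Lambda>n\sigma$. The initial state has $t_*$ tasks due in slot $t_*$, another $K-1-t_*$ due in slot $K-1$, and one task due in slot $K+\kappa y_v$ for each vertex $v$. It is reduced.

Exactly one task arrives in each slot. It is of one of three kinds:
\begin{itemize}
\item \emph{urgent}, with deadline 1 and probability $\beta$;
\item a \emph{jump} of length $\ell$, with deadline $K+\kappa\ell$ and probability $a_\ell\eta^\ell$, for each length $\ell$;
\item \emph{standard}, with deadline $K$ and the remaining probability.
\end{itemize}
It remains to choose $\beta$ and the $a_\ell$. The slots $\kappa y_v$ are called \emph{sources}. For $1\le i\le n$, the \emph{gap} after the sources of $V_i$ is
\[
I_i=\{t:\ 200\kappa(i-1)+14\kappa<t\le\min(200\kappa i,\ t_*-1)\}.
\]
For $i<n$, its last slot is the first source of $V_{i+1}$. Let $\varepsilon=1/(16n)$, $\zeta=\varepsilon^22^{-8n}/10$, and
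\[
\bar\rho_t=D\beta(t_*-t)q^{t_*-t},\qquad \gamma_0=\bar\rho_0,\qquad \gamma_i=p_u\sum_{t\in I_i}\bar\rho_t\quad(1\le i\le n).
\]
Choose $\beta$ so that $\gamma_n=C_o(1-\varepsilon^2)\eta^{\Lambda-n\sigma}$, and set
\begin{equation}\label{eq:lambda}
\lambda_i=\gamma_i\quad(0\le i<n),\qquad \lambda_n=C_o\varepsilon^2\eta^{\Lambda-n\sigma},\qquad \alpha_i=\frac{\lambda_{i-1}}{\lambda_i\,\zeta\eta^\sigma}.
\end{equation}
The weights $a_\ell$ are as follows. The length $\op(v,z)$ has weight $\alpha_i\zeta^z$ if $v=(i,0)$, and $\zeta^z$ otherwise. The lengths $\cl(v,0)$ and $\out(f)$ have weight 1, $\inn(v,f)$ has weight $\varepsilon$, and $\cl(v,1)$ has weight $1-2\varepsilon\deg v>0$.

Each $\gamma_i/(\beta\eta^{(n-i)\sigma})$ is moderate. Hence all weights are moderate, and so is $\lambda_0/\eta^\Lambda$. A nonstandard arrival has probability $o(1)$. Since $T$ is moderate, any prescribed set of slots has only standard arrivals with probability $1-o(1)$. The horizon is polynomial in $n$, and all probabilities are rationals computable in polynomial time.

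\textbf{Step 2: Avoiding failure.} We apply Lemma~\ref{lem:fail}. Let $\mathcal U$ be the event that an urgent task arrives before slot $t_*$. No failure occurs before $t_*$, and one occurs at $t_*$ exactly on $\mathcal U$. Outside $\mathcal U$, none occurs before $K-1$. Moreover, $Z_{K-1}$ is the number of urgent arrivals before slot $K-1$.

Associate the interval $[t,t+\kappa\ell)$ with a jump of length $\ell$ in slot $t<\kappa Y$. Let $r(y)$ count the intervals containing $y$, and let $b(y)$ count the sources in $[0,y]$. If no urgent task arrives before slot $\kappa Y$, then
\begin{equation}\label{eq:cover}
Z_{K+y}=b(y)-r(y)+\#\{\text{urgent arrivals before slot }K+y\},\qquad 0\le y<\kappa Y.
\end{equation}
Let $\mathcal E$ be the event that no urgent task arrives before slot $\kappa Y$, that $r=b$ on $[0,\kappa Y)$, and that all intervals lie in $[0,\kappa Y)$. On $\mathcal E$, the number of intervals starting at $y<\kappa Y$ equals the number ending there, plus one if $y$ is a source. At most one interval starts at $y$. Thus $\mathcal E$ holds exactly when the jumps, scaled by $1/\kappa$, form one path of each vertex, these paths are disjoint except at $Y$, and all other arrivals before slot $\kappa Y$ are standard.

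On $\mathcal E$ the total jump length is $\Lambda$. By Proposition~\ref{pr:paths}, the number of path systems is moderate. Hence $\Pb(\mathcal E)$ is at most a moderate multiple of $\lambda_0$.

Suppose that no failure occurs, but $\mathcal E$ does not hold. Then $r\ge b$ by \eqref{eq:cover}. Since $\sum_{y<\kappa Y}b(y)=\kappa\Lambda$, the total length $X$ of the jumps before slot $\kappa Y$ is at least $\Lambda+1$. Put $S=\kappa Y\sum_\ell a_\ell$, so that $S\ge1$ and $S\eta<1$. Independence gives
\[
\E(S\eta)^{-X}\le\Bigl(1+\sum_\ell a_\ell S^{-\ell}\Bigr)^{\kappa Y}\le3 .
\]
By Markov's inequality,
\begin{equation}\label{eq:surplus}
\Pb(\text{no failure, and not }\mathcal E)\le3(S\eta)^{\Lambda+1}=o(\lambda_0).
\end{equation}

\textbf{Step 3: The values at slot $t_*$.} A \emph{history} $\omega$ at slot $t\le t_*$ lists the arrivals in slots $0,\dots,t-1$. Write $g(\omega)$ and $h(\omega)$ for $g_{T-t}$ and $h_{T-t}$ at the state reached without offloading.

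Let $\omega$ be a history at slot $t_*$ outside $\mathcal U$. The stopping interpretation gives $h(\omega)\le C_o\Pb(\text{no failure}\mid\omega)$. For a lower bound, the observer waits until slot $\kappa Y$, when $\mathcal E$ is decided. On $\mathcal E$ the observer never quits, and by \eqref{eq:cover} a failure has conditional probability at most $\beta T$. Otherwise the observer quits at the next visit, and loses $D$ only if there is no visit in slots $\kappa Y,\dots,K-1$. Therefore
\[
h(\omega)\ge(C_o-C_p\beta T)\,\Pb(\mathcal E\mid\omega)-D\eta^{\Lambda+1}.
\]
Summing over these histories and using \eqref{eq:surplus}, we obtain
\begin{equation}\label{eq:leaves}
\sum_\omega\bigl|\Pb(\omega)h(\omega)-C_o\Pb(\omega\cap\mathcal E)\bigr|=o(\lambda_0).
\end{equation}

\textbf{Step 4: A recursion with tolls.} For a history $\omega$ at slot $t\le t_*$, define
\[
\rho(\omega)=Dq^{t_*-t}\,\Pb(\mathcal U\mid\omega),\qquad u(\omega)=\Pb(\omega)\bigl(h(\omega)+q\rho(\omega)\bigr).
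\]
At $t=t_*$ we have $u=0$ on $\mathcal U$, and $u(\omega)=\Pb(\omega)h(\omega)$ elsewhere. For $t<t_*$, let $\Sigma(\omega)$ be the sum of $u$ over the one-slot extensions of $\omega$. The conditional mean of $q\rho$ over these extensions is $\rho(\omega)$. Lemma~\ref{lem:rec} thus gives $\Pb(\omega)g(\omega)=\Sigma(\omega)-\Pb(\omega)\rho(\omega)$ and
\begin{equation}\label{eq:toll}
u(\omega)=\max\bigl\{\Sigma(\omega)-p_u\Pb(\omega)\rho(\omega),\ q\Sigma(\omega)\bigr\}.
\end{equation}
We call $p_u\Pb(\omega)\rho(\omega)$ the \emph{toll} at $\omega$. If $\omega$ has no urgent arrival, then $(1-o(1))\bar\rho_t\le\rho(\omega)\le\bar\rho_t$. For the empty history this yields
\begin{equation}\label{eq:root}
g_T(\s)=\Sigma(\emptyset)-\lambda_0+o(\lambda_0).
\end{equation}

The right side of \eqref{eq:toll} is nondecreasing in $\Sigma$, nonincreasing in the toll, and 1-Lipschitz in each. So if we alter the values at one slot, or alter some tolls, and recompute backwards, then $\Sigma(\emptyset)$ changes by at most the sum of the absolute alterations.

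We first replace each value at slot $t_*$ by $C_o\Pb(\omega\cap\mathcal E)$. By \eqref{eq:leaves}, this changes $\Sigma(\emptyset)$ by $o(\lambda_0)$. All values are now nonnegative. Since every length exceeds $y_*$, a history has a nonzero value only if it has a jump at each source that it covers and standard arrivals elsewhere.

\textbf{Step 5: Crossing a gap.} Let $\omega$ be such a history at the first slot $t_0$ of $I_i$. Extend it by standard arrivals to a history at the last slot $t_1$ of $I_i$, and let $x\ge0$ be the value of $\Sigma$ there. No other extension contributes. We claim that
\begin{equation}\label{eq:gap}
u(\omega)=\bigl(x-\Pb(\omega)\gamma_i\bigr)^++o(x).
\end{equation}
Put $c_t=p_u\Pb(\omega)\bar\rho_t$ and $C=\sum_{t\in I_i}c_t=\Pb(\omega)\gamma_i$. The tolls along the gap lie between $(1-\nu)c_t$ and $c_t$, where $\nu=o(1)$. This gives $u(\omega)\ge(x-C)^+$.

For the upper bound, lower the tolls to $\theta c_t$, where $\theta=\min(1-\nu,x/C)$. We have $c_t\ge qc_{t+1}$, and $\max(y-c,qy)\le\max(y-c,qc/p_u)$ for all $y$ and $c$. Backward induction therefore bounds the value at slot $t$ by
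\[
\max\Bigl\{x-\theta\sum_{j=t}^{t_1}c_j,\ \ q\theta c_t/p_u\Bigr\}.
\]
Since $t_1-t_0\ge k$, we have $c_{t_0}=o(C)$. Also $\theta C\le x$ and $x-\theta C\le(x-C)^++o(x)$. This proves \eqref{eq:gap}.

\textbf{Step 6: The last gap tests independence.} For $\omega$ at the start of $I_n$, we have $x=C_o\Pb(\omega\cap\mathcal E)$. Up to errors that sum to $o(\lambda_0)$, \eqref{eq:gap} gives
\begin{equation}\label{eq:last}
u(\omega)=\Pb(\omega)\bigl(C_o\Pb(\mathcal E\mid\omega)-\gamma_n\bigr)^+ .
\end{equation}
If the jumps in $\omega$ have total length below $n\sigma$, the remaining jumps in $\mathcal E$ have total length at least $\Lambda-n\sigma+1$. Then $\Pb(\mathcal E\mid\omega)=o(\gamma_n)$, and \eqref{eq:last} vanishes.

For a vertex set $U$, let $\omega_U$ be the history whose jump at the source of $v$ is $\op(v,1)$ for $v\in U$ and $\op(v,0)$ otherwise. Its total jump length is $40nB+|U|$. By Proposition~\ref{pr:paths}, any other history compatible with $\mathcal E$ replaces some of these steps by steps shorter by at least $0.8B>8n$. Its total is thus below $n\sigma$. Only the histories $\omega_U$ with $|U|\ge n$ remain.

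After either of its $\op$ steps, a path of $v$ has continuations of total weight 1, where weights multiply along steps. Let $\Pi(U)$ be the probability that independent continuations, chosen with these weights, give disjoint paths. By Proposition~\ref{pr:paths}, $\Pi(U)=1$ if $U$ is independent, and $\Pi(U)\le1-\varepsilon^2$ otherwise. From \eqref{eq:lambda},
\[
\Pb(\omega_U)=(1-o(1))\frac{\lambda_0}{\lambda_n}(\zeta\eta)^{|U|-n},\qquad
\Pb(\mathcal E\mid\omega_U)=(1-o(1))\,\Pi(U)\,\eta^{\Lambda-n\sigma-(|U|-n)}.
\]
Both factors $1-o(1)$ are probabilities of standard arrivals, so they are at most 1. The sets with $|U|>n$ thus contribute at most $2^{8n}\zeta\lambda_0/\varepsilon^2=\lambda_0/10$ in total. For $|U|=n$, \eqref{eq:last} equals
\[
\lambda_0\varepsilon^{-2}\bigl(\Pi(U)-1+\varepsilon^2\bigr)^++o(\lambda_0).
\]
The main term is $\lambda_0$ if $U$ is independent and 0 otherwise. An independent set of size $n$ has one vertex in each clique $V_i$.

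We now replace the values at the start of $I_n$ by $\lambda_0H_n(v_1,\dots,v_n)$ at $\omega_{\{v_1,\dots,v_n\}}$, where $v_i\in V_i$, and by 0 elsewhere. This changes $\Sigma(\emptyset)$ by at most $\lambda_0/10+o(\lambda_0)$.

\textbf{Step 7: The earlier gaps compute $H$.} Only prefixes of these $8^n$ histories still matter. Let $\omega(v_1,\dots,v_i)$ denote such a prefix at the start of $I_i$. By \eqref{eq:lambda}, its probability is $(1-o(1))\lambda_0/\lambda_i$.

A slot $0<t<t_*$ outside the gaps satisfies $0<t-200\kappa(i-1)\le14\kappa$ for some $i$. A relevant history at this slot already contains the jump at the source of $(i,0)$. Its probability is therefore at most a moderate multiple of $\eta^{4B}\lambda_0/\lambda_{i-1}$. Also, $\bar\rho_t$ is at most a moderate multiple of $\lambda_{i-1}q^{-14\kappa}$, and $q^{-14\kappa}=\eta^{-0.07\sigma}\le\eta^{-3B}$. The tolls at all these histories thus sum to $o(\lambda_0)$, and we set them to zero.

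Between gaps, the values are now simply added. For $i<n$ we have $\Pb(\omega(v_1,\dots,v_i))\gamma_i=(1-o(1))\lambda_0$, so \eqref{eq:gap} reproduces \eqref{eq:H}. Downward induction gives
\[
u(\omega(v_1,\dots,v_i))=\lambda_0H_i(v_1,\dots,v_i)+o(\lambda_0).
\]
Here the error grows by at most a constant factor per layer, and hence by a moderate factor overall. In the altered recursion, $\Sigma(\emptyset)=\lambda_0\sum_{v\in V_1}H_1(v)+o(\lambda_0)$. The alterations changed $\Sigma(\emptyset)$ by at most $\lambda_0/10+o(\lambda_0)$, so \eqref{eq:root} implies \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:exp}}\label{pf:exp}

At most $(|\s|+mT+1)^N$ states are reachable. The values have bit length polynomial in $T$ and the input size, so backward induction runs in exponential time.

For hardness, fix a language $\mathcal L$ that is decidable in time $2^{O(n)}$, is EXP-hard, and is not decidable in time $O(2^n)$. One can take the disjoint union of a padded EXP-complete language and a language given by the time hierarchy theorem \cite{hs}. Take its ring machine from Proposition~\ref{pr:ring}, with $\Gamma=\{0,\dots,|\Gamma|-1\}$. Let $N=P+3\ge7$. The notation below is independent of the previous proof.

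\textbf{Step 1: Labels and cards.} The \emph{working labels} are the pairs $(c,\ell)$, with $c$ a control state and $\ell\in\mathcal F$, and one further label $\circ$. Identify them with the integers $|\Gamma|,2|\Gamma|,\dots$ The \emph{code} of a label $f$ and a letter $a$ is $f+a$. Codes of working labels fill an integer interval $[k_1,k_2]$, and each determines its label and letter. Add two labels $\ominus=0$ and $\oplus=k_2+2$. Let $M=k_2+2+|\Gamma|$, so that every code lies in $[0,M-1]$.

A \emph{card} is a triple $\sigma=(k,f,a)$, where $k_1\le k\le k_2+1$, $f$ is a label and $a$ is a letter. It guesses that the current code is $k$, moves to label $f$, and appends $a$ to the ring. Define
\[
w_\sigma(1)=k,\quad w_\sigma(2)=-f-Mk,\quad w_\sigma(3)=Mf,\quad w_\sigma(P+1)=-a,\quad w_\sigma(P+2)=Ma,
\]
and $w_\sigma(j)=0$ for other $j$. Then $|w_\sigma(j)|\le M^2$.

Let $A(1)=8M^2$ if $\mu=1$, and $A(1)=12M^2N$ otherwise. Let $A(j)-A(j-1)$ equal $2M^2$ for $j\in\{2,3,4,P+1,P+2,P+3\}$ and 0 for all other $j\ge2$. Set $m=A(1)+12M^2$. The batch of card $\sigma$ has $A(j)+w_\sigma(j)$ tasks with deadline at most $j$. This count is nonnegative and nondecreasing, and it equals $m$ at $j=N$. The only other batch is the empty one.

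\textbf{Step 2: The initial state.} Let the initial configuration have control state $c$ and ring $a_{-P}\cdots a_{-1}$. Its label is $f_{-1}=(c,\,b_0+b_1-1)$. Put $z_0=f_{-1}+a_{-P}$, $z_t=a_{t-P}$ for $1\le t<P$, and $z_t=0$ for all other $t$. The initial state $\s$ has
\[
W_0(e)=\sum_{j=1}^e\bigl(m-A(j)\bigr)+(Mz_{e-2}-z_{e-1})
\]
tasks due by slot $e$. The last bracket has absolute value at most $M^2$, and it vanishes for $e=0$ and $e\ge P+2$. Hence the increments of $W_0$ lie in $[0,14M^2]$ and vanish for $e>P+2$. This defines a reduced state with $n_1=0$, entries at most $\bar n=14M^2\le m$, and $|\s|\le12M^2N$.

\textbf{Step 3: The buffer checks each guess.} Follow the system without offloading. A slot is an \emph{outage} if the server is unavailable. Otherwise it is a \emph{card slot} if a card arrives, and a \emph{clearing slot} if the batch is empty.

Suppose that slots $0,\dots,t$ are card slots, with cards $\sigma_j=(k^{(j)},f_j,a_j)$. The error of the guess in slot $j$ is $\delta_j=k^{(j)}-(f_{j-1}+a_{j-P})$, so $|\delta_j|<M$. Put $\delta_{-1}=0$. The terms involving $A$ cancel in $Z_{t+1}$, leaving
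\begin{equation}\label{eq:check}
Z_{t+1}=(Mz_{t-1}-z_t)+\sum_{j=0}^t w_{\sigma_j}(t+1-j)=\delta_t-M\delta_{t-1}.
\end{equation}

Now consider a slot $t$ that is preceded only by card slots, with no failure up to and including $t$. The same count, without the batch of slot $t$, shows that at least $m(t+1)-A(1)-5M^2$ tasks due by slot $t+1$ have appeared. At most $mt$ have been processed. Hence $n_2\ge7M^2$, and Lemma~\ref{lem:rec}(3) applies. If slot $t$ is an outage and $t+1<T$, the next state has $h=-qD$.

If slot $t$ is a clearing slot, the next state has $h=C_o$. For $\mu<1$, the buffer holds $|\s|\le m$ tasks and becomes empty. For $\mu=1$, the empty batch gives $Z_e\le6M^2-A(1)<0$ for all $e>t$, whatever arrives later, so no failure ever occurs.

Let $\pi$ be the probability of a clearing slot, and define
\[
\bar\nu=qD,\qquad r_0=\pi C_o-(1-\pi)\bar\nu,\qquad \nu=-qr_0,\qquad r_1=r_0+(\bar\nu-\nu)(\mu-\pi).
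\]
At $\pi=\bar\nu/(C_o+\bar\nu)$ we have $r_0=0$, while \eqref{eq:cond} gives $\pi<\mu$ and $r_1>0$. Fix a slightly smaller rational $\pi>0$. Then $r_0<0<r_1$ and $0<\nu<\bar\nu$.

Call the system \emph{running} at slot $t$ if all earlier slots were card slots with error zero. Its current label is $f_{t-1}$, its ring is $a_{t-P}\cdots a_{t-1}$, and its code is $f_{t-1}+a_{t-P}$. If at least three slots remain, \eqref{eq:check} gives the effect of a wrong guess in a card slot.
\begin{itemize}
\item If the guess is too high, then $Z_{t+1}>0$. The next state has $h=-\bar\nu$.
\item If the guess is too low, then $Z_{t+1}<0$, and any further card slot gives $Z_{t+2}\ge1$. A failure at $t+2$ is avoided only if slot $t+1$ is a clearing slot. The next state has $h=\varphi(r_0)=-\nu$.
\end{itemize}
At label $\ominus$ all guesses are too high, so $h=\varphi(r_0)=-\nu$. At label $\oplus$ all are too low, so $h=\varphi(r_1)=r_1$.

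\textbf{Step 4: Exact cancellation.} Let $\pi_\sigma$ be the probability of a card slot with card $\sigma$. The arrival probabilities will be $\pi_\sigma/\mu$ for the cards and $\pi/\mu$ for the empty batch. Define
\[
\theta_{k_1}=0,\qquad \bar\nu\,\theta_{k+1}=\nu\theta_k-r_0 .
\]
This sequence increases strictly towards $-r_0/(\bar\nu-\nu)$, which is below $\mu-\pi$ because $r_1>0$. For $k\in[k_1,k_2]$, give the cards with guess $k$ the total mass $\theta_{k+1}-\theta_k$. Give the remaining mass $\mu-\pi-\theta_{k_2+1}$ to one card with guess $k_2+1$.

At a running state with code $k\in[k_1,k_2]$, clearing slots, outages and wrong guesses together contribute
\[
\pi C_o-\nu\theta_k-\bar\nu(1-\pi-\theta_{k+1})=r_0-\nu\theta_k+\bar\nu\theta_{k+1}=0
\]
to $g$. Thus, while at least three slots remain,
\begin{equation}\label{eq:run}
g=\sum_{\sigma\text{ with guess }k}\pi_\sigma\,h(\text{running state after }\sigma),\qquad h=\varphi(g).
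\end{equation}

\textbf{Step 5: The program.} We now divide the mass of each guess $k$ among cards. Let $0<\xi<1$ be a small rational. Suppose that $k$ is the code of $(c,\ell)$ and $a$.

If $c$ halts with value $v$, use the card $(k,\oplus,0)$ with mass $\xi\ell(v,v)/r_1$ when $\ell(v,v)>0$. Use $(k,\ominus,0)$ with mass $\xi|\ell(v,v)|/\nu$ when $\ell(v,v)<0$.

Otherwise, let $(c_0,a'_0)$ and $(c_1,a'_1)$ be the two moves. Write $\ell(b_0,b_1)=\ell_0(b_0)+\ell_1(b_1)$. Lemma~\ref{lem:cone} gives rationals $\chi_{i\ell'}\ge0$ with
\begin{equation}\label{eq:gate}
\ell_i\bigl(\mathrm{gate}_{c_i}(b)\bigr)=\sum_{\ell'\in\mathcal F}\chi_{i\ell'}\,\varphi(\ell'(b)),\qquad b\in\{0,1\}^2,\ i\in\{0,1\}.
\end{equation}
Use the cards $(k,(c_i,\ell'),a'_i)$ with masses $\xi\chi_{i\ell'}$, adding the masses of equal cards.

Choose $\xi$ so small that no guess exceeds its allotted mass. Give all unused mass of guess $k$ to $(k,\circ,0)$. This includes the entire mass of the codes of label $\circ$. None of these probabilities depends on $P$. We have defined $\mathcal S_N$ and proved part 1.

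For a reachable configuration $x$, let $b(x)$ be the pair of values of its successors. If $x$ halts with value $v$, let $b(x)=(v,v)$. When $j$ moves remain from $x$ and the label is $(c,\ell)$, define
\[
g^*=\xi^{j+1}\ell(b(x)),\qquad h^*=\varphi(g^*).
\]
Let $h^*$ equal $0$, $r_1$ and $-\nu$ at the labels $\circ$, $\oplus$ and $\ominus$, respectively. These values satisfy \eqref{eq:run}. This is immediate at $\circ$ and at halting configurations. At any other $x$, with successors $x_0$ and $x_1$, positive homogeneity of $\varphi$ and \eqref{eq:gate} give
\[
\sum_{i,\ell'}\xi\chi_{i\ell'}\,\xi^j\varphi\bigl(\ell'(b(x_i))\bigr)=\xi^{j+1}\sum_i\ell_i(\text{value of }x_i)=\xi^{j+1}\ell(b(x)).
\]
The two successors of the initial configuration coincide. So initially $g^*=\xi^{d+1}$ if the word is in $\mathcal L$, and $g^*=-\xi^{d+1}$ if it is not.

\textbf{Step 6: The horizon and the running time.} The true values at running states lie in $[-D,C_o]$. While three slots remain, they satisfy \eqref{eq:run} at working labels and agree with $h^*$ at $\oplus$ and $\ominus$. The masses in \eqref{eq:run} sum to at most $1-\pi$, and $\varphi$ is 1-Lipschitz. Hence
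\[
|g_T(\s)-g^*|=O\bigl((1-\pi)^T\bigr),
\]
with a constant independent of $N$. Since $d\le N2^N$, this is below $\xi^{d+1}$ for all $T\ge4^N$, once $N$ exceeds a constant. So $\s$ is an offloading state exactly when the word is not in $\mathcal L$. The finitely many shorter words are mapped to fixed instances. This proves part 2.

The reduction has $N\le Cn$ for a constant $C$. An algorithm with running time at most $2^{N/(2C)}$ for all large $N$ would decide $\mathcal L$ in time $O(2^n)$, a contradiction. Conversely, each batch has at most $4M^2$ tasks of each of six deadlines above 1. From an initial state with entries at most $\bar n$, all reachable states therefore have $n_i\le\bar n+24M^2$ for $i\ge2$ and $n_1=O(N)$. There are $2^{O(N)}$ such states, and their values have $O(T)$ bits. DP with $T=4^N$ thus takes time $2^{O(N)}$. \hfill$\blacksquare$

\section{Appendix B: Proofs of Lemmas}

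\subsection{Proof of Lemma~\ref{lem:convex}}\label{pf:convex}

Condition on a visit in slot 0. Divide each slot into a \emph{removal step}, comprising offloading and expiration, and a \emph{service step}. The \emph{window} of a task is the interval of steps from the first one at which it is buffered to the removal step of its due slot. Only tasks due before slot $T$ will be assigned to steps.

A \emph{plan} gives each removal step an integer capacity $x_t\ge0$. This capacity may depend on the random events up to and including the visit event of slot $t$. A service step has capacity $m$ if the server is available, and 0 otherwise. The plan is \emph{feasible} if, in every outcome, the tasks can be assigned to steps in their windows within the capacities. Its price is $\E\sum_tc_tx_t$, where $c_t=C_o$ at visits and $c_t=C_p$ otherwise.

We claim that $F(L)$ is the least price of a feasible plan with $x_0=L$. A policy that starts by offloading $L$ tasks gives such a plan, by letting $x_t$ count the tasks offloaded or expired in slot $t$. Its price is at most the cost of the policy.

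Conversely, given a plan, offload $x_t$ tasks at each visit, or all tasks if there are fewer. This policy scans the service steps and the removal steps at visits in order, and fills each with available tasks whose windows end first. Glover's theorem \cite{glover} states that this greedy rule assigns the largest possible number of tasks when windows are intervals. Tasks due after the horizon have lowest priority and do not interfere. By feasibility, the number of expirations is at most the sum of $x_t$ over slots without a visit. The cost is therefore at most the price, which proves the claim.

Put $X_t=x_0+\dots+x_t$ and $X_{-1}=0$. By Hall's theorem, a plan is feasible exactly when every interval of steps has capacity at least the number of windows inside it. These conditions, and $x_t\ge0$, have the form $X_b-X_a\ge r$, with an integer $r$ that depends only on the outcome. If $X$ and $\tilde X$ satisfy them, so do $\lfloor(X+\tilde X)/2\rfloor$ and $\lceil(X+\tilde X)/2\rceil$. The sum of the two prices is unchanged. Applying this to optimal plans for $L-1$ and $L+1$ gives $2F(L)\le F(L-1)+F(L+1)$. \hfill$\blacksquare$

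\subsection{Proof of Lemma~\ref{lem:rec}}\label{pf:rec}

The case $\s=\mathbf 0$ is immediate, since $\s'=\mathbf 0$ when $\mu=1$. Otherwise put $F(L)=LC_o+\JN_T(\s^{-L})$. Then $g_T(\s)=F(1)-F(0)$ and
\[
C_o+\JA_T(\s^-)-\JA_T(\s)=\min_{L\ge1}F(L)-\min_{L\ge0}F(L).
\]
If $n_1\ge1$, then $\s$ and $\s^-$ have the same successor. Hence $g_T(\s)=-D$ and the right side is zero. If $n_1=0$, Lemma~\ref{lem:convex} shows that the right side is $g_T(\s)^+$. Parts 1 and 2 now follow from \eqref{dp3}.

For part 3, it suffices by \eqref{dp1} to show that $(\s^-)'=(\s')^-$ when both systems see the same events. Consider the buffer obtained from $\s$ after shifting and arrival. At most $m$ tasks have arrived, so the most imminent task of $\s$ is among its $m+1$ most imminent tasks. If the server is available, both sides result from deleting these $m+1$ tasks, or all tasks if there are fewer. If it is unavailable, then $n_2\ge1$ by assumption. The most imminent task of $\s$ now has deadline 1 and is still most imminent, so the identity holds again. \hfill$\blacksquare$

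\subsection{Proof of Lemma~\ref{lem:fail}}\label{pf:fail}

Tasks due by slot $e$ have priority over all others. If none of them is buffered at the start of some slot, each later one is processed in its arrival slot, because batches have size at most $m$. So if slot $e$ starts with $n_1>0$, every earlier slot processed $m$ of these tasks, and $n_1=Z_e$. If $n_1=0$, all $W(e)$ of them were processed, and $Z_e\le0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cone}}\label{pf:cone}

On $\{0,1\}^2$, the first six functions $\varphi\circ\ell$ are $1,-q,b_0,-qb_0,b_1,-qb_1$. Their nonnegative combinations include all rational affine functions. The last two differ from $p_ub_0b_1$ and $-p_ub_0b_1$ by affine functions. Every function on $\{0,1\}^2$ is an affine function plus a multiple of $b_0b_1$. \hfill$\blacksquare$

\section{Appendix C: Proofs of Propositions}

\subsection{Proof of Proposition~\ref{pr:game}}\label{pf:game}

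We use the familiar device of claiming two subformula values and then checking each. Write the formula as $Q_1x_1\cdots Q_rx_r\,\psi$. We may take $\psi$ to be a nonempty circuit of two-input NAND gates, listed in topological order with the output last. Each layer is a copy of $\{0,1\}^3$, and $*$ denotes an unused bit.

For each $j$, in order, there is a \emph{claim layer} with vertices $(c_j^0,c_j^1,*)$ and a \emph{challenge layer} with vertices $(c_j^0,c_j^1,x_j)$. A challenge vertex selects the bit $c_j=c_j^{x_j}$. Put $c_0=1$. After these layers, each gate has a layer whose vertices give its two input bits and an unused bit. We impose three conditions.
\begin{enumerate}
\item Challenge $j$ repeats the two bits of claim $j$.
\item $c_{j-1}$ is the AND of the two bits of claim $j$ if $Q_j=\forall$, and their OR if $Q_j=\exists$.
\item Each input bit of a gate agrees with the variable or gate that feeds it, and the output gate has value $c_r$.
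\end{enumerate}
Each requirement involves two layers, except condition 2 for $j=1$. Join all pairs of vertices that violate a requirement, and join a vertex violating that exception to all of $V_2$. Make each layer a clique. A prefix that violates a condition has no independent completion, so its value $H$ is zero. Call the other prefixes consistent.

We show by downward induction that a consistent prefix ending with challenge $j$ has $H=1$ if $c_j$ is the truth value of the formula with $x_1,\dots,x_j$ fixed, and $H=0$ otherwise. Let $j=r$. Each gate layer has exactly two consistent choices, which differ in the unused bit, except that the last has none if $c_r$ is wrong. Since $(2b-1)^+=b$ for $b\in\{0,1\}$, the assertion follows.

Assume the assertion for $j$. A consistent claim $j$ has exactly two consistent challenges. By \eqref{eq:H}, it has value 1 if both of its bits are correct, and 0 otherwise. Exactly two vertices of the claim layer carry the correct bits, and they are consistent exactly when $c_{j-1}$ is correct. The sum over this layer is thus 2 if $c_{j-1}$ is correct and 0 otherwise. This gives the assertion for $j-1$, and for $j=1$ it gives the proposition. \hfill$\blacksquare$

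\subsection{Proof of Proposition~\ref{pr:paths}}\label{pf:paths}

The $y_u$ are distinct even numbers with $0\le y_u+z<y_*$, and the $d_v$ are distinct multiples of $2y_*$. Hence
\begin{equation}\label{eq:digits}
y_u+d_v+z\ \text{ determines }(u,v,z)\text{ and has absolute value below }M.
\end{equation}
It follows that lengths of one type are distinct. Different types occupy disjoint ranges, since $\out(f)<2B<\inn(v,f')$.

Consider a path of $u$. It has at most four steps, because each is at least $1.9B$. The first terms of its steps sum to a multiple of $B$ within $B/2$ of $9B$, and thus to $9B$. So the path has one step $\op(v,z)$, together with either one step $\cl(v',z')$ or two steps of the types $\inn$ and $\out$.

In the first case, $y_u+d_v+z=y_{v'}+d_{v'}+z'$. By \eqref{eq:digits}, $u=v=v'$ and $z=z'$. In the second case, the terms $\pm4Mf$ must cancel, since the other small terms total less than $3M$ in absolute value. The two steps are therefore $\inn(v',f)$ and $\out(f)$ for one edge $f$. Then $y_u+d_v+z=y_{v'}+d_{v'}+1$, so $u=v=v'$ and $z=1$.

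A path of $v$ that starts with $\op(v,z)$ first reaches $5B+y_v+d_v+z$, which determines $v$. If it has another point before $Y$, this point is $7B+4Mf$ when the second step is $\inn(v,f)$. When the second step is $\out(f)$, it is $7B-4Mf+y_v+d_v+1$, which lies in $[6.9B,7B)$ and determines $v$. Only the points $7B+4Mf$ can therefore be shared. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:ring}}\label{pf:ring}

By \cite{cks}, a language decidable in time $2^{O(n)}$ is decided by an alternating Turing machine in space $O(n)$. We may assume one tape, binary branching, and that all branches halt within $2^{O(n)}$ steps.

Place the tape on a circle of $P+2$ cells, with marks for its ends and for the head. Give each cell one bit of a binary counter, initially zero. The control of the ring machine holds two consecutive cells, and the ring holds the others. On reading a letter, the machine sees three consecutive cells, may rewrite them, and appends the oldest.

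In each revolution of $P+2$ moves it increments the counter. Unless the Turing machine has halted, it also simulates one step, the first time in that revolution that the head is in the middle of the three cells. This move branches with OR at existential states and with AND at universal states. At all other times the two moves coincide. We position the head so that the first move is of the latter kind.

The ring machine halts when the counter overflows, which takes $2^{P+2}$ revolutions on every branch. For a suitable $P=\Theta(n)$ the Turing machine has halted by then, and its verdict is the halting value. \hfill$\blacksquare$

\end{document}
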